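\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LL}{\lVert\mathbf{L}\rVert_1}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\kML}{\kappa_{\mathsf{ML}}}

\begin{document}

\title{SignSGD with Audited Voting: The Optimal Convergence Rate under Unknown Worker Reliabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed signSGD, a server decodes the sign of each gradient coordinate from one-bit votes of unequal quality. Park, Poor, and Lee showed that a decoder with error probability at most $P$ attains the noiseless convergence bound multiplied by $1/(1-2P)$. Their guarantee for learned voting weights assumes that these weights are accurate. We remove that assumption and determine the best possible multiplier. Suppose the workers' reliabilities vary arbitrarily with the model within a set $\Theta$. We show that the optimal multiplier has order $\sqrt{\Lambda(\Theta)}$, where $\Lambda(\Theta)$ is the least value of $k/(1-2P)^2$ over decoders that read $k$ rounds of votes. A single one-bit algorithm, signSGD with \textit{audited voting} (signSGD-AV), attains $(1+o(1))\sqrt{\Lambda(\Theta)}$ without knowing $\Theta$. In high dimension, no server algorithm does better by more than an absolute constant, even if it knows $\Theta$. With $M$ workers, the resulting round complexity can be smaller by a factor of order $M/\ln M$ than the earlier bound for every fixed one-round decoder. For uniformly continuous reliabilities, signSGD-AV matches the bound for perfectly known weights, including its leading constant. Without continuity, not knowing the weights costs a worst-case factor of order exactly $\sqrt M$ in rounds.
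\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} training lets many devices work on one model while their data remain local. In every round the devices compute stochastic gradients, and a parameter server turns these into a common update. For large models, exchanging the gradients is often more expensive than computing them. SignSGD with majority voting \cite{bernstein} reduces the exchange to one bit per coordinate in each direction.

These bits are not equally trustworthy. A device that can afford a large mini-batch reports the correct sign more often than one that cannot. Park, Poor, and Lee \cite{ppl} model the workers as parallel binary symmetric channels (BSCs) and propose federated voting, a weighted majority vote with estimated log-likelihood ratio (LLR) weights. Their universal convergence theorem bounds the average gradient norm over $T$ rounds by
\begin{align}
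\frac{1}{1-2P_{\sf E}^{\sf max}}\sqrt{\frac{2\Delta\LL}{T}}, \label{eq:ppl}
\end{align}
where $P_{\sf E}^{\sf max}$ is the largest decoding error probability, $\Delta$ bounds the initial optimality gap, and $\mathbf L$ lists the coordinate-wise smoothness constants.

Two questions remain. First, the channels change as the model moves, and the server never observes a true sign. The analysis of learned weights in \cite{ppl} therefore assumes that they stay within fixed ratios of the true LLR weights at all times. What can be guaranteed without this assumption? Second, is the multiplier in \eqref{eq:ppl} the best that a server can obtain from the votes?

In this paper, we answer both questions. The best multiplier is governed by decoders that read several rounds of votes at one model, because repeated votes reveal which workers are reliable there. We give an algorithm that learns such a decoder during training, and a matching lower bound for all server algorithms.

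\subsection{Related Works}

{\bf Sign-based optimization:} Analyses through the probability of a correct sign appear in \cite{bernstein,safaryan}. The closest works to ours are \cite{ppl} and its companion on adversarial workers \cite{fd}. Both prove \eqref{eq:ppl}, and both assume accurate weights. Voting is used to reduce heavy-tailed noise in \cite{kornilov}. More recent work computes the exact Byzantine robustness coefficient of majority voting \cite{paz} and improves rates through variance reduction \cite{jiang}. These results do not concern learning a decoder for unknown channels.

{\bf Weighted majority voting:} LLR weights are optimal for known reliabilities \cite{nitzan}, and sharp estimates of their error are available \cite{berend,gao,avital}. Crowdsourcing methods work without labels when reliabilities are fixed \cite{bonald} or consistently ordered \cite{shah}. Our setting is a compound channel \cite{blackwell} whose state depends on the optimizer's query. We use least favorable mixtures and second-moment bounds from minimax testing \cite{ingster}. The orders $\sqrt M$ and $\sqrt{\ln M}$ below have counterparts in Gaussian testing over the orthant and the monotone cone \cite{wei}. Our learner combines the halving argument \cite{littlestone} with randomly timed feedback, as in label-efficient prediction \cite{cesa}.

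{\bf Lower bounds:} Hiding a sequence of random directions is the standard route to lower bounds for non-convex optimization \cite{carmon,arjevani}, and we follow it. Bounds in which the dimension multiplies the number of stages are known for function-value oracles \cite{xia}. For signSGD itself with a constant step size, tight $\ell_1$ bounds under additive noise are proved in \cite{tao}. Our converse concerns noisy signs, and it holds for every set of reliabilities and every randomized server.

\subsection{Contributions}

We keep the workers of \cite{ppl}, which send the signs of fresh stochastic gradients. We assume that no worker is worse than a fair coin.

\begin{itemize}
\item We propose signSGD-AV and prove a convergence bound that covers the learning of the decoder (Theorem~\ref{thm:upper}). Asymptotically it replaces the multiplier in \eqref{eq:ppl} by $\sqrt{\Lambda(\Theta)}$. It also recovers \eqref{eq:ppl} for the best fixed one-round decoders and, under uniform continuity, for perfectly known time-varying LLR weights (Corollary~\ref{cor:main}).

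\item We prove that $\sqrt{\Lambda(\Theta)}$ is optimal up to an absolute constant for every $\Theta$, once the dimension is at least of order $T^2\ln(2T)$ (Theorem~\ref{thm:lower}).

\item We evaluate $\Lambda$ (Theorem~\ref{thm:values}). Compared with known weights, fixed one-round decoders can lose a factor $M$ in the round complexity given by \eqref{eq:ppl}. The optimal loss has order $\sqrt M$ in general, and order $\ln M$ when a single, changing worker is informative.
\end{itemize}

\section{Preliminaries}

This section fixes the voting model and recalls the bound that we improve.

\subsection{Votes and Reliability Profiles}

A server and $M$ workers minimize a differentiable function $f:\R^N\to\R$. In round $t$, worker $m$ computes a stochastic gradient at the common model $\x^t$ and sends its signs $Y_{m,n}^t\in\{-1,+1\}$, $n\in[N]$. The true sign is $U_n(\x)=\mathsf{sign}(\partial_nf(\x))$. We use $\mathsf{sign}(0)=+1$, and write $\sgn$ for the version with $\sgn(0)=0$.

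Let $p_{m,n}(\x)$ be the probability that worker $m$ votes against $U_n(\x)$. The \textit{profile} of coordinate $n$ at $\x$ is
\begin{align}
\theta_n(\x)=\big(1-2p_{m,n}(\x)\big)_{m\in[M]}.
\end{align}
The server does not know the profiles.

\subsection{The Bound for a Given Decoder}

Let $\Delta\ge f(\x^1)-\inf f$ be positive, and put
\begin{align}
\delta=\sqrt{\frac{2\Delta}{T\LL}},\qquad
\beta=\delta\LL=\sqrt{\frac{2\Delta\LL}{T}},\qquad
\cE_T=\E\left[\frac1T\sum_{t=1}^T\lVert\nabla f(\x^t)\rVert_1\right].
\end{align}
Suppose each decoded sign $\hat U_n^t$ is wrong with probability at most $P<1/2$ given the past. Under Assumptions~\ref{ass:1} and~\ref{ass:2} below, Theorem~1 of \cite{ppl} states that the update $x_n^{t+1}=x_n^t-\delta\hat U_n^t$ satisfies $\cE_T\le\beta/(1-2P)$. Throughout this paper, $T$ counts all rounds of votes, including those in which the model does not move.

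\section{SignSGD-AV}

We first enlarge the class of decoders. We then describe how the server selects among them without labels.

\subsection{Block Decoders}

{\bf Decoders and margins:} A decoder of length $k$ is a map $A:\{-1,+1\}^{M\times k}\to[-1,1]$. It reads $k$ rounds of votes for one coordinate at one model, and outputs a random sign with mean $A(Y)$. It is \textit{admissible} if it is odd and nondecreasing in every vote. Weighted majority votes with nonnegative weights are admissible.

For $\theta\in[0,1]^M$, let $P_\theta^k$ be the law of an $M\times k$ array of independent signs whose entries in row $m$ have mean $\theta_m$. The \textit{margin} and the \textit{score} of $A$ are
\begin{align}
\kappa(A,\theta)=\E_{P_\theta^k}[A],\qquad s(A,\theta)=\kappa(A,\theta)/\sqrt k.
\end{align}
An odd decoder errs with probability $(1-\kappa(A,\theta))/2$ for either true sign. For admissible $A$, the margin vanishes at $\theta=0$ and, by monotone coupling, is nondecreasing in each $\theta_m$. It is therefore nonnegative.

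We write $\kML(\theta)$ for the margin of the one-round maximum likelihood (ML) vote. This vote uses the true LLR weights, or copies an error-free worker if there is one. Its margin is the total variation distance between the laws of the votes under the two signs. The Bhattacharyya inequalities give
\begin{align}
1-\prod_m\sqrt{1-\theta_m^2}\ \le\ \kML(\theta)\ \le\ \Big(1-\prod_m(1-\theta_m^2)\Big)^{1/2}\le\lVert\theta\rVert_2. \label{eq:bhatt}
\end{align}

{\bf Decoding cost:} For a nonempty compact set $\Theta\subset[0,1]^M$, define
\begin{align}
\Lambda_k(\Theta)=\frac{k}{\big(\max_A\min_{\theta\in\Theta}\kappa(A,\theta)\big)^2},\qquad
\Lambda(\Theta)=\min_{k\ge1}\Lambda_k(\Theta),
\end{align}
where $A$ ranges over admissible decoders of length $k$. Since $\Lambda_k\ge k$, a finite $\Lambda$ is attained at some $k\le\Lambda$. By Lemma~\ref{lem:dual} below, admissibility is no restriction. In particular, $\sqrt{\Lambda_1(\Theta)}$ is the best multiplier that \eqref{eq:ppl} guarantees on $\Theta$ for a fixed one-round decoder.

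If the server knows that all profiles lie in $\Theta$, it can spend $k$ rounds on each update and use an optimal decoder. Applying \eqref{eq:ppl} to $\lfloor T/k\rfloor\ge T/(2k)$ updates gives
\begin{align}
\E\Big[\min_{t\le T}\lVert\nabla f(\x^t)\rVert_1\Big]\le\sqrt{2\Lambda(\Theta)}\,\beta\qquad\text{for all }T\ge\Lambda(\Theta). \label{eq:known}
\end{align}
It remains to achieve this without knowing $\Theta$, and to show that nothing better is possible.

\subsection{Learning the Decoder}

The server holds an integer $Q\ge20$ and a finite nonempty \textit{library} $\cA=\bigcup_{k\le Q}\cA_k$, where $\cA_k$ consists of admissible decoders of length $k$. Maxima over $k$ omit empty $\cA_k$. Set
\begin{align}
\ell=\lceil\ln(2N|\cA|T^3)\rceil,\quad \eta=Q^{-2},\quad W=4Q^4\ell,\quad R=QW^2,\quad H=Q^9R^3. \label{eq:par}
\end{align}

At random times the server runs an \textit{audit}, in which it freezes the model for $W$ rounds. The average output of $A$ during an audit estimates $U_n(\x)\kappa(A,\theta_n(\x))$. Margins are nonnegative, so the absolute value of this average estimates the margin, and no true sign is needed. The server records each decoder's worst estimated score and draws uniformly from decoders whose records reach a common level. Records are reset after each \textit{epoch} of $H$ steps. Algorithm~\ref{alg} gives the details.

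\begin{algorithm}[t]
\caption{signSGD-AV}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} initial model $\x$, horizon $T$, rate $\delta$, integer $Q$, library $\cA$
\FOR{steps $j=1,2,\ldots$, until $T$ rounds have been used}
\STATE {\bf Reset} $\hat s_n(A)=1$ for all $n$ and $A$ if $j\equiv1\pmod H$
\STATE {\bf Compute} $\lambda=\max_k\min_n\max_{A\in\cA_k}\hat s_n(A)$, and let $k_j$ be a maximizing length
\STATE {\bf Set} $V_n=\{A\in\cA_{k_j}:\hat s_n(A)\ge\lambda\}$ for each $n$
\STATE {\bf Collect} $k_j$ rounds of votes at $\x$
\STATE {\bf Decode} each $\hat U_n$ with a decoder drawn uniformly from $V_n$
\IF{an independent coin with success probability $1/(QW)$ succeeds}
\STATE {\bf Collect} $W$ further rounds of votes at $\x$
\FOR{each $n$, each $k$, and each $A\in\cA_k$}
\STATE {\bf Average} $A$ over $\lfloor W/k\rfloor$ disjoint blocks of these votes for coordinate $n$, obtaining $\bar A$
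\STATE {\bf Update} $\hat s_n(A)\leftarrow\min\big\{\hat s_n(A),\ \eta\lfloor|\bar A|/(\eta\sqrt k)\rfloor\big\}$
\ENDFOR
\ENDIF
\STATE {\bf Send} $k_j$ and $\hat U_1,\ldots,\hat U_N$; every worker sets $x_n\leftarrow x_n-\delta\sqrt{k_j}\,\hat U_n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Optimal Convergence Rate Analysis}

We state the guarantee for signSGD-AV, then the converse, and then the value of the decoding cost in three cases. The symbols $c$ and $C$ denote positive absolute constants that may change between statements.

\subsection{Assumptions}

\begin{assumption}[Lower bound]\label{ass:1}
The function $f$ is bounded below.
\end{assumption}

\begin{assumption}[Coordinate-wise smoothness]\label{ass:2}
For some nonzero $\mathbf L\in[0,\infty)^N$ and all $\x,\z$,
\begin{align}
\big|f(\z)-f(\x)-\nabla f(\x)^\top(\z-\x)\big|\le\frac12\sum_nL_n(z_n-x_n)^2.
\end{align}
\end{assumption}

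\begin{assumption}[Parallel BSCs]\label{ass:3}
The maps $\theta_n:\R^N\to[0,1]^M$ are measurable. For each $n$, given the past, the vector $(U_n(\x^t)Y_{m,n}^t)_{m\in[M]}$ has law $P^1_{\theta_n(\x^t)}$.
\end{assumption}

Assumption~\ref{ass:3} is the channel model of \cite{ppl}, together with $p_{m,n}\le1/2$. Some such orientation is necessary, since $(U,\theta)$ and $(-U,-\theta)$ produce the same votes. Votes for different coordinates may be dependent.

\subsection{Convergence Rate Analysis}

The benchmark is the best score that the library achieves locally:
\begin{align}
s_\cA(r)=\inf_{\x}\ \max_k\ \min_n\ \max_{A\in\cA_k}\ \inf_{\lVert\z-\x\rVert_\infty\le r}s(A,\theta_n(\z)).
\end{align}
It may use a different decoder for every coordinate and every ball of radius $r$.

\begin{theorem}[Convergence rate with a learned decoder]\label{thm:upper}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold, and let $r=\delta\sqrt Q\,H$. If $T\ge Q^2H$ and $s_\cA(r)\ge1/Q$, then signSGD-AV satisfies
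\begin{align}
\cE_T\le\frac{1+12/Q}{s_\cA(r)}\sqrt{\frac{2\Delta\LL}{T}}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The required horizon depends only polylogarithmically on the dimension and on the library size. One tuning therefore serves all reliability patterns.

\begin{corollary}[No prior knowledge of the reliabilities]\label{cor:main}
Take $Q=\max\{20,\lfloor\sqrt{\ln T}\rfloor\}$. Let $\cA$ consist of all admissible decoders of length at most $Q$ with values in $Q^{-1}\mathbb Z$. Let $T\to\infty$ with $M$, $\Delta$, $\LL$ fixed and $\ln N\le T^{o(1)}$. Under Assumptions~\ref{ass:1}--\ref{ass:3}, the following hold for fixed $\Theta$, $P$, $\kappa$, and $\omega$.
\begin{enumerate}
\item[(a)] If all profiles lie in $\Theta$, then $\cE_T\le(1+o(1))\sqrt{\Lambda(\Theta)}\,\beta$.
\item[(b)] Suppose each coordinate has a one-round rule that errs with probability at most $P<1/2$ on all its profiles, for both true signs. Then $\cE_T\le(1+o(1))\beta/(1-2P)$.
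\item[(c)] Suppose $\theta_n(\x)\ge\underline\theta_n(\x)\ge0$ entrywise and $\kML(\underline\theta_n(\x))\ge\kappa>0$ for all $n,\x$. Suppose also that $\lVert\underline\theta_n(\x)-\underline\theta_n(\z)\rVert_1\le\omega(r)$ whenever $\lVert\x-\z\rVert_\infty\le r$, where $\omega(r)\to0$ as $r\to0$. Then $\cE_T\le(1+o(1))\beta/\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

With $\underline\theta_n=\theta_n$, part (c) is the bound \eqref{eq:ppl} for a server that is given the exact LLR weights in every round.

Part (c) also gives a guarantee in terms of batch sizes, with no continuity condition. As in \cite{ppl}, let each coordinate of worker $m$'s stochastic gradient be unbiased, with variance at most $\sigma^2(\partial_nf)^2/B_m$ for batch size $B_m$. Cantelli's inequality gives $p_{m,n}\le\sigma^2/(\sigma^2+B_m)$. We may thus use the constant minorant with entries $\max\{0,(B_m-\sigma^2)/(B_m+\sigma^2)\}$, and \eqref{eq:bhatt} yields
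\begin{align}
\cE_T\le(1+o(1))\Bigg(1-\prod_{m:\,B_m>\sigma^2}\frac{2\sigma\sqrt{B_m}}{\sigma^2+B_m}\Bigg)^{-1}\beta.
\end{align}
One worker with $B_m>\sigma^2$ suffices, and the server needs neither $\sigma$ nor the batch sizes. A large batch contributes a factor of order $B_m^{-1/2}$ to the error term. The corresponding factor in Corollary~2 of \cite{ppl}, which uses perfect weights, has order $B_m^{-1/16}$.

\begin{remark}[Horizon and computation]
There are $2^{O(M^2)}$ weighted majority votes, because they are sign patterns of $2^M$ linear forms in $M$ variables. With this library, the horizon in Theorem~\ref{thm:upper} is polynomial in $M$, $Q$, and $\ln N$. The exponents in \eqref{eq:par} are large, however, and the server's work grows with $|\cA|$. The guarantee for signSGD-AV should be read as an asymptotic statement about rounds. In contrast, \eqref{eq:known} needs only $T\ge\Lambda(\Theta)$.
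\end{remark}

\subsection{A Converse for Arbitrary Servers}

A \textit{server algorithm} chooses each $\x^t\in\R^N$ as a measurable function of all earlier votes and a random seed. It may know $\Theta$, mix coordinates, revisit models, and use an unlimited downlink. A final output counts as one more query.

The converse needs one distribution of profiles that is unfavorable for every number of repetitions. For a probability measure $\pi$ on $\Theta$, put $P_\pi^k=\int P_\theta^k\,d\pi(\theta)$ and
\begin{align}
\bar P^k(y)=\frac{P_\pi^k(y)+P_\pi^k(-y)}2,\qquad
m_k(y)=\frac{P_\pi^k(y)-P_\pi^k(-y)}{P_\pi^k(y)+P_\pi^k(-y)},\qquad
I_k(\pi)=\E_{\bar P^k}[m_k^2],
\end{align}
with $0/0=0$. Thus $m_k$ is the posterior mean of a fair true sign after $k$ rounds.

\begin{lemma}[Least favorable mixture]\label{lem:dual}
Let $\Theta\subset[0,1]^M$ be nonempty and compact.
\begin{enumerate}
\item[(a)] If a $k$-round rule errs with probability at most $P$ for all $\theta\in\Theta$ and both true signs, then some admissible decoder of length $k$ has margin at least $1-2P$ on $\Theta$.
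\item[(b)] If $\Lambda(\Theta)<\infty$, then some $\pi$ satisfies $I_k(\pi)\le40k/\Lambda(\Theta)$ for all $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\begin{theorem}[Universal lower bound]\label{thm:lower}
Let $\Lambda(\Theta)<\infty$, $\Delta,\mathsf L>0$, and $N\ge CT^2\ln(2T)$. For every server algorithm there is an instance satisfying Assumptions~\ref{ass:1}--\ref{ass:3}, with $f(\mathbf 0)-\inf f\le\Delta$, $\LL=\mathsf L$, and all profiles in $\Theta$, on which
\begin{align}
\min_{t\le T}\lVert\nabla f(\x^t)\rVert_1\ge c\sqrt{\Delta\mathsf L\,\min\{1,\Lambda(\Theta)/T\}}
\end{align}
with probability at least $1/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Together with \eqref{eq:known}, this shows that the dimension-free number of rounds needed to reach $\lVert\nabla f\rVert_1\le\epsilon$ has order
\begin{align}
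\Lambda(\Theta)\,\Delta\LL/\epsilon^2\qquad\text{for }\epsilon\le c\sqrt{\Delta\LL}.
\end{align}
The constants depend on neither $M$ nor $\Theta$. The dimension conditions of Theorem~\ref{thm:lower} and Corollary~\ref{cor:main} are compatible, for instance at $N=T^3$. Hence signSGD-AV is asymptotically order-optimal for all $\Theta$ simultaneously.

The converse applies to the channel model of Assumption~\ref{ass:3}. Its profiles vary rapidly with the model, and it makes no claim about workers that send other messages.

\subsection{The Cost of Unknown Reliabilities}

Let $\Theta_\kappa=\{\theta\in[0,1]^M:\kML(\theta)\ge\kappa\}$. On this set, perfectly known weights give the multiplier $1/\kappa$, which corresponds to a cost of $1/\kappa^2$. Let $\Theta_\kappa^{\sf one}\subset\Theta_\kappa$ consist of the $M$ profiles with one entry $\kappa$ and all others zero. Let $\Theta_\kappa^{\sf ord}\subset\Theta_\kappa$ consist of the profiles that are nonincreasing along one fixed ranking of the workers, such as their ranking by batch size.

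\begin{theorem}[Decoding costs]\label{thm:values}
Let $M\ge2$ and $0<\kappa\le1$. Then $\Lambda_1(\Theta_\kappa)\ge\Lambda_1(\Theta_\kappa^{\sf one})\ge M/\kappa^2$, whereas
\begin{align}
\Lambda(\Theta_\kappa)\le\frac{C\sqrt M}{\kappa^2},\qquad
\frac{\ln M}{2\kappa^2}\le\Lambda(\Theta_\kappa^{\sf one})\le\frac{C\ln M}{\kappa^2},\qquad
\Lambda(\Theta_\kappa^{\sf ord})\le\frac{C\sqrt{\ln M}}{\kappa^2}.
\end{align}
If $\kappa\le1/4$, then also $\Lambda(\Theta_\kappa)\ge\lfloor\sqrt M\rfloor/(80\kappa^2)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:values}.
\end{proof}

The upper bound for $\Theta_\kappa$ is attained by the \textit{cubic vote} $\sgn(\sum_m\bar Y_m^3)$, where $\bar Y_m$ is worker $m$'s average vote in the block. This rule needs no audits and runs in linear time.

Theorems~\ref{thm:lower} and~\ref{thm:values} also show that some regularity is needed in Corollary~\ref{cor:main}(c). On $\Theta_\kappa$ with $\kappa\le1/4$ and $T\ge\Lambda(\Theta_\kappa)$, every server has a worst-case multiplier of at least $cM^{1/4}/\kappa$. No method of estimating weights can therefore recover the perfect-knowledge rate in general.

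\section{Conclusion}

We have determined, up to an absolute constant, the dimension-free convergence rate obtainable from sign votes whose reliabilities range over any given compact set. Audited voting attains it asymptotically without knowing the set, and it matches the perfect-weight bound when the reliabilities are uniformly continuous. The study is theoretical, and we report no experiments. Open problems include a learner with a practical horizon and running time, and the optimal rate in fixed dimension.

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $s=s_\cA(r)\in[1/Q,1]$. For the analysis, continue the run to the end of the epoch containing round $T$, and let $J$ be the total number of steps. The event $\{j\le J\}$ is determined before step $j$, and
\begin{align}
J\le\sum_{j\le J}k_j\le T+QH\le(1+1/Q)T\le2T.
\end{align}
Let $\x_j$ be the model at step $j$, and let $\g_j=\nabla f(\x_j)$. Let $s_{j,n}\ge0$ be the average of $s(A,\theta_n(\x_j))$ over $A\in V_n$ at that step. Define
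\begin{align}
G=\sum_{j\le J}k_j\lVert\g_j\rVert_1,\qquad X=\sum_{j\le J}k_j\sum_n|g_{j,n}|\,s_{j,n}.
\end{align}
Given the past, a step spends $1/Q$ rounds on audits in expectation. Hence
\begin{align}
T\cE_T\le(1+1/Q)\,\E G. \label{eq:EG}
\end{align}

{\bf Descent.} The conditional mean of $\hat U_n$ is $U_n(\x_j)\sqrt{k_j}\,s_{j,n}$. By Assumption~\ref{ass:2}, the conditional mean of $f(\x_{j+1})-f(\x_j)$ is at most $-\delta k_j\sum_n|g_{j,n}|s_{j,n}+\delta^2k_j\LL/2$. We sum over $j\le J$, as in \cite{ppl}, and use $\Delta/\delta=T\beta/2$. This gives
\begin{align}
\E X\le\Big(1+\frac1{2Q}\Big)T\beta. \label{eq:EX}
\end{align}

{\bf Gradient variation.} For $B\subset[N]$, put $L(B)=\sum_{n\in B}L_n$. We claim that
\begin{align}
\sum_{n\in B}|\partial_nf(\z)-\partial_nf(\x)|\le\sqrt{L(B)\LL}\,\lVert\z-\x\rVert_\infty. \label{eq:var}
\end{align}
Let $\lVert\mathbf h\rVert_{\mathbf L}^2=\sum_nL_nh_n^2$. Apply Assumption~\ref{ass:2} from each of $\x$ and $\z$ to each of $(\x+\z\pm\mathbf h)/2$. The function values cancel in the alternating sum of the four remainders, which leaves
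\[
(\nabla f(\z)-\nabla f(\x))^\top\mathbf h\le\tfrac12\big(\lVert\z-\x\rVert_{\mathbf L}^2+\lVert\mathbf h\rVert_{\mathbf L}^2\big).
\]
Optimizing the scale of $\mathbf h$ improves the right side to $\lVert\z-\x\rVert_{\mathbf L}\lVert\mathbf h\rVert_{\mathbf L}$. A suitable sign vector $\mathbf h$ supported on $B$ gives \eqref{eq:var}.

An exact sign step of optimal length shows that $\lVert\g_1\rVert_1\le\sqrt{2\Delta\LL}=\sqrt T\beta$. Since $\lVert\x_j-\x_1\rVert_\infty\le2T\delta$, \eqref{eq:var} gives $\lVert\g_j\rVert_1\le3T\beta$. Thus $G\le6T^2\beta$ always.

{\bf Few steps are bad.} Call step $j$ \textit{bad for $n$} if more than a fraction $1/Q$ of $V_n$ has true score below $\lambda-\eta$ at $\x_j$. This is determined before the audit coin is tossed. Let $\mathcal F$ be the event that at least one of the following happens.
\begin{enumerate}
\item[(i)] In some audit, some estimate $|\bar A|/\sqrt k$ differs from the true score by more than $\eta$.
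\item[(ii)] In some epoch, some coordinate has at least $R$ bad steps, and at most $W/2$ of the first $R$ are audited.
\end{enumerate}
Each $\bar A$ averages at least $W/(2k)$ independent variables in $[-1,1]$. By Hoeffding's inequality and the nonnegativity of margins, one estimate fails with probability at most $2e^{-W\eta^2/4}=2e^{-\ell}$. The coins at successive bad steps are independent, and $R$ of them have $W$ successes in expectation. By Chernoff's bound, (ii) has probability at most $e^{-W/8}\le e^{-\ell}$ for one epoch and one coordinate. A union bound gives $\PP[\mathcal F]\le3/T^2$, so
\begin{align}
\E[G\mathbf 1_{\mathcal F}]\le18\beta\le T\beta/Q. \label{eq:fail}
\end{align}

Now suppose $\mathcal F$ does not occur, and fix an epoch. For fixed $(n,k,\lambda)$, the set $\{A\in\cA_k:\hat s_n(A)\ge\lambda\}$ can only shrink. At an audited step that uses $(k,\lambda)$ and is bad for $n$, this set is nonempty and loses more than a fraction $1/Q$ of its elements. There are at most $1+Q\ln|\cA|\le Q\ell$ such steps. There are at most $Q(Q^2+1)\le2Q^3$ pairs $(k,\lambda)$, so at most $2Q^4\ell=W/2$ audited steps are bad for $n$. Since (ii) does not occur, each coordinate has fewer than $R$ bad steps in the epoch.

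All models in the epoch lie within $\ell_\infty$ distance $r$ of its first model. The decoders that witness $s_\cA(r)$ on this ball keep records of at least $s-2\eta$, so $\lambda\ge s-2\eta$ throughout. Since $\eta\le s/Q$,
\begin{align}
s_{j,n}\ge(1-1/Q)(s-3\eta)\ge(1-4/Q)s\qquad\text{whenever $j$ is not bad for $n$}. \label{eq:good}
\end{align}

{\bf Bad steps carry little gradient.} Let $B_j$ be the set of coordinates for which step $j$ is bad. Split the epoch into windows of $w=Q^2R$ steps, noting that $w$ divides $H$. Two models in one window differ by at most $w\delta\sqrt Q$ in $\ell_\infty$. Compare $\g_j$ on $B_j$ with each gradient in its window by \eqref{eq:var}, and average over the window. With sums running over the epoch, we obtain
\begin{align}
\sum_j\sum_{n\in B_j}|g_{j,n}|
&\le\frac Rw\sum_j\lVert\g_j\rVert_1+w\delta\sqrt{Q\LL}\sum_j\sqrt{L(B_j)}\nonumber\\
&\le\frac1{Q^2}\sum_j\lVert\g_j\rVert_1+\frac{H\beta}{Q^2}.
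\end{align}
The second line uses the Cauchy--Schwarz inequality, $\sum_jL(B_j)\le R\LL$, and $w\sqrt{QHR}=H/Q^2$. Since $k_j\le Q$, the bad pairs $(j,n)$ of all epochs contribute at most $(G+2T\beta)/Q$ to $G$. By \eqref{eq:good}, outside $\mathcal F$,
\[
(1-1/Q)G\le\frac{X}{(1-4/Q)s}+\frac{2T\beta}Q.
\]
We combine this with \eqref{eq:EG}, \eqref{eq:EX}, \eqref{eq:fail}, $X\ge0$, and $s\le1$:
\begin{align}
\cE_T\le\frac{1+1/Q}{1-1/Q}\left(\frac{1+1/(2Q)}{1-4/Q}+\frac3Q\right)\frac\beta s\le\Big(1+\frac{12}Q\Big)\frac\beta s.
\end{align}
The last step holds because, for $Q\ge20$, the two factors are at most $1+2.11/Q$ and $1+8.63/Q$. \hfill$\square$

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

We use the minimax theorem \cite{sion}: for a continuous convex--concave function on a product of compact convex sets, the minimum and maximum may be exchanged. The probability measures on $\Theta$, with the weak topology, form such a set. So do the admissible decoders of a given length.

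Since $\theta\ge0$, the function $P_\pi^k(y)$ is nondecreasing in $y$ and $P_\pi^k(-y)$ is nonincreasing. Hence $m_k$ is admissible. The convention $0/0=0$ is consistent with this: if both vanish at $y$, then $m_k\ge0$ above $y$ and $m_k\le0$ below $y$. Also, $P_\pi^k=(1+m_k)\bar P^k$.

(a) For every $\pi$, the given rule shows that $P_\pi^k$ and its reflection have total variation distance at least $1-2P$. This distance equals $\E_{\bar P^k}|m_k|=\E_{P_\pi^k}[\sgn(m_k)]$, and $\sgn(m_k)$ is admissible. The minimax theorem gives one admissible decoder that works for all $\pi$.

(b) Let $\gamma=40/\Lambda(\Theta)$. Since $I_k\le1$, we may assume $\gamma<1$ and consider only $k\le k_0=\lfloor1/\gamma\rfloor$. For odd $A$ we have $\E_{P_\pi^k}[2A-A^2]=\E_{\bar P^k}[2Am_k-A^2]$. Therefore
\begin{align}
I_k(\pi)=\max_{A\text{ admissible}}\E_{P_\pi^k}[2A-A^2], \label{eq:I}
\end{align}
and $I_k$ is convex and continuous.

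Suppose that $\max_{k\le k_0}I_k(\pi)/k>\gamma$ for every $\pi$. By the minimax theorem, there is a probability vector $(\mu_k)_{k\le k_0}$ with $\sum_k\mu_kI_k(\pi)/k\ge\gamma$ for all $\pi$. A second application, using \eqref{eq:I}, gives admissible $A_1,\ldots,A_{k_0}$ such that
\begin{align}
2b_\theta-v_\theta\ge\gamma\ \text{ for all }\theta\in\Theta,\qquad
b_\theta=\sum_k\frac{\mu_k}k\E_{P_\theta^k}[A_k],\quad v_\theta=\sum_k\frac{\mu_k}k\E_{P_\theta^k}[A_k^2].
\end{align}
In particular, $b_\theta>0$ and $v_\theta\le2b_\theta-\gamma\le b_\theta^2/\gamma$.

Take $q=\lceil8/\gamma\rceil\le9/\gamma$ rounds. Let $\bar A_k$ be the average of $A_k$ over $\lfloor q/k\rfloor\ge q/(2k)$ disjoint blocks, and let $Z=\sum_k\mu_k\bar A_k/k$. Then $\E Z=b_\theta$. Convexity of the variance gives
\[
\operatorname{Var}Z\le\sum_k\mu_k\operatorname{Var}(\bar A_k/k)\le2v_\theta/q.
\]
By Chebyshev's inequality, $\PP[Z\le0]\le2/(q\gamma)\le1/4$. The admissible decoder $\sgn(Z)$ thus has margin at least $1/2$ on $\Theta$. It follows that $\Lambda(\Theta)\le4q\le36/\gamma=0.9\,\Lambda(\Theta)$, a contradiction. \hfill$\square$

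\section{Proof of Corollary \ref{cor:main}}\label{app:cor}

We have $\ln|\cA|\le\ln Q+2^{MQ}\ln(2Q+1)=T^{o(1)}$, so $H=T^{o(1)}$. Hence $T\ge Q^2H$ eventually, $Q\to\infty$, and $r\to0$. By Theorem~\ref{thm:upper}, it remains to bound $s_\cA(r)$ from below.

Rounding the values of an admissible decoder toward zero to multiples of $1/Q$ preserves admissibility and changes margins by at most $1/Q$. For (a), round a decoder attaining $\Lambda(\Theta)$. This gives $s_\cA(r)\ge\Lambda(\Theta)^{-1/2}-1/Q$ once $Q\ge\Lambda(\Theta)$. For (b), apply Lemma~\ref{lem:dual}(a) to the closure of each coordinate's set of profiles, and round. This gives $s_\cA(r)\ge1-2P-1/Q$.

For (c), use the ML vote for $\underline\theta_n(\x)$ on the ball around $\x$. A one-round margin is multilinear in $\theta$, with partial derivatives bounded by $1$. Together with monotonicity, this gives $s_\cA(r)\ge\kappa-\omega(r)$. \hfill$\square$

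\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $\Lambda=\Lambda(\Theta)$, and set
\begin{align}
\tau=\min\{T,\,1+\lfloor\Lambda/640\rfloor\},\qquad K=\lceil T/\tau\rceil\le2T/\tau.
\end{align}
We hide $K$ sign vectors, called keys, in the objective. The gradient exposes a key only after the server has approximately recovered the previous one. We show that each recovery needs more than one stage of $\tau$ rounds.

In this appendix, $\langle u,v\rangle=N^{-1}\sum_nu_nv_n$ and $|u|_p=(N^{-1}\sum_n|u_n|^p)^{1/p}$. The gradient for this inner product is $D=N\nabla$, so $\lVert\nabla f\rVert_1=|Df|_1$.

\subsection{The Objective}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/20]$ and $0$ on $[1/10,\infty)$. Put $C_1=1+\sup|\chi'|$ and $\alpha=1/(480C_1)$. Let $\psi_0(y)=\min\{1,\max\{0,2y\}\}$. Then
\begin{align}
|y-\psi_0(y)|=\operatorname{dist}(y,\{0,1\}),\qquad y-\psi_0(y)\le0\ \text{ for }y\le1. \label{eq:psi}
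\end{align}
Let $\psi$ be the convolution of $\psi_0$ with a smooth probability density supported in $[\alpha,2\alpha]$. It vanishes on $(-\infty,\alpha]$ and satisfies $0\le\psi\le1$, $0\le\psi'\le2$, and $|\psi-\psi_0|\le4\alpha$. Its second derivative is bounded. Let $\phi(y)=\int_0^y\psi$.

Call keys $v_1,\ldots,v_K\in\{-1,+1\}^N$ \textit{good} if $|\langle v_i,v_l\rangle|\le\alpha/K$ for $i\ne l$. Assume for now that they are good. Their Gram matrix then has norm at most $2$, so $\sum_i\langle z,v_i\rangle^2\le2|z|_2^2$ for all $z$. For $u\in\R^N$ and $h=1/40$, define
\begin{align}
y_i=\langle u,v_i\rangle,\qquad e=u-\sum_{i\le K}\psi(y_i)v_i,\qquad \rho=\frac1N\sum_n\sqrt{e_n^2+h^2}.
\end{align}
Then $|e|_1\le\rho\le|e|_1+h$, and
\begin{align}
\big|\langle e,v_i\rangle-(y_i-\psi_0(y_i))\big|\le5\alpha. \label{eq:res}
\end{align}
Set $v_{K+1}=0$ and $y_{K+1}=0$. Let $j$ be the first index with $y_j<1/2$, and define
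\begin{align}
\Gamma(u)=\chi(\rho)\,y_j,\qquad \Psi(u)=\sum_{i\le K}\phi(y_i)+6\alpha\Gamma(u).
\end{align}
On the open set $\{\rho<1/5\}$, \eqref{eq:psi} and \eqref{eq:res} place every $y_i$ within $1/4$ of $\{0,1\}$. There $j$ is locally constant and $|y_j|\le1/4$. On $\{\rho>1/10\}$ we have $\Gamma=0$. Hence $\Gamma$ is smooth, with
\begin{align}
D\Gamma=\chi(\rho)v_j+y_j\chi'(\rho)\,\mathsf E\zeta,\qquad
\zeta_n=\frac{e_n}{\sqrt{e_n^2+h^2}},\qquad
\mathsf Ez=z-\sum_i\psi'(y_i)\langle z,v_i\rangle v_i. \label{eq:DG}
\end{align}
The self-adjoint operator $\mathsf E$ has norm at most $3$, and $|\mathsf E\zeta|_\infty\le1+2K$. Therefore
\begin{align}
|D\Gamma|_2\le C_1,\qquad|D\Gamma|_\infty\le C_1K,\qquad|D\Psi|_\infty\le2K. \label{eq:bounds}
\end{align}
The second derivative of $\rho$ in a direction $z$ is
\[
\frac1N\sum_n\frac{h^2(\mathsf Ez)_n^2}{(e_n^2+h^2)^{3/2}}-\sum_i\psi''(y_i)\langle\zeta,v_i\rangle\langle z,v_i\rangle^2.
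\]
Its absolute value is at most $(9/h+2\sup|\psi''|)|z|_2^2$. Since $|D\rho|_2\le3$, the product rule bounds the Hessians of $\Gamma$ and $\Psi$ by absolute constants.

Choose an odd $C^2$ function $S$ that is the identity on $[-4K,4K]$ and satisfies $|S|\le6K$, $0\le S'\le1$, and $|S''|\le1/K$. Apply it to each coordinate, write $u=S(\x)$, and define
\begin{align}
f(\x)=\tfrac12|\x|_2^2-\Psi(u),\qquad
Df(\x)=\x-S'(\x)\odot\Big(\sum_i\psi(y_i)v_i+6\alpha D\Gamma(u)\Big), \label{eq:Df}
\end{align}
where $\odot$ is the entrywise product. By \eqref{eq:bounds}, the Hessian term involving $S''$ has norm at most $2$. So the Hessian of $f$ is bounded by an absolute constant $C_2$, and Assumption~\ref{ass:2} holds with $L_n=C_2/N$. Moreover, $f(\mathbf 0)=0$. Since $\phi(y)\le|y|$ and $|u|_2\le|\x|_2$,
\[
f(\x)\ge\tfrac12|\x|_2^2-\sqrt{2K}\,|\x|_2-1\ge-2K.
\]

\subsection{Safe Points}

Say that $\x$ \textit{opens} key $k$ if
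\begin{align}
\Big|S(\x)-\sum_{i\le k}c_iv_i\Big|_1\le\frac1{10}\quad\text{for some }c_1,\ldots,c_k\in[0,1]\text{ with }c_k\ge\frac12.
\end{align}
Say that $\x$ is \textit{$k$-safe} if it does not open key $k$ and $y_i<\alpha$ for all $i>k$. Let $\mathbf d_k(\x)$ be the expression for $Df(\x)$ given by \eqref{eq:DG} and \eqref{eq:Df} after replacing $v_{k+1},\ldots,v_K$ by zero. This expression is defined for arbitrary keys and depends only on $v_1,\ldots,v_k$. We claim that, for good keys,
\begin{align}
\x\text{ is $k$-safe}\quad\Longrightarrow\quad Df(\x)=\mathbf d_k(\x)\ \text{ and }\ |Df(\x)|_1\ge\alpha/4. \label{eq:safe}
\end{align}

At a $k$-safe point, $\psi(y_i)=\psi'(y_i)=0$ for $i>k$. So $e$, $\rho$, $\zeta$, and $\mathsf E$ are unchanged by the replacement. If $\rho\ge1/10$, then $D\Gamma=0$ in both expressions. If $\rho<1/10$, then $\psi(y_k)<1/2$, because $\x$ does not open key $k$. This forces $y_k<1/2$ and $j\le k$, so $D\Gamma$ is again unchanged. This proves the equality.

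For the inequality, put $\xi=u-D\Psi(u)=e-6\alpha D\Gamma(u)$. If $\rho\ge1/20$, then $|\xi|_1\ge1/40-6\alpha C_1=1/80\ge\alpha$. If $\rho<1/20$, then $j\le k$ and $\xi=e-6\alpha v_j$. By \eqref{eq:psi} and \eqref{eq:res}, $\langle\xi,v_j\rangle\le-\alpha$, so again $|\xi|_1\ge\alpha$. Where $|x_n|\le4K$, we have $(Df)_n=\xi_n$. Elsewhere $|(Df)_n|\ge2K$ and $|\xi_n|\le8K$. Thus $|Df|_1\ge|\xi|_1/4$, which proves \eqref{eq:safe}.

We also need the chance of opening a key by guessing. For fixed $\x,v_1,\ldots,v_{k-1}$ and uniform $v_k$,
\begin{align}
\PP[\x\text{ opens key }k]\le(41K)^Ke^{-N/8}. \label{eq:guess}
\end{align}
To see this, round $c_1,\ldots,c_{k-1}$ down to multiples of $1/(40K)$. Opening then implies $|z-c_kv_k|_1\le1/8$ for one of at most $(41K)^K$ fixed vectors $z$. Since $c_k\ge1/2$, the key disagrees with $\mathsf{sign}(z)$ in at most $N/4$ coordinates. Hoeffding's inequality bounds the probability of this by $e^{-N/8}$.

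\subsection{An Idealized Experiment}

Draw the keys independently and uniformly, without conditioning on goodness. Take $\pi$ from Lemma~\ref{lem:dual}(b). Divide the rounds into $K$ stages of at most $\tau$ rounds. When a point $\x$ is first queried, say in stage $k$, assign it the true signs $\mathsf{sign}(\mathbf d_k(\x))$ and independent profiles $\theta_1(\x),\ldots,\theta_N(\x)\sim\pi$. These assignments are kept at later visits. Given them, all votes are independent. We show that with high probability every point is safe for the stage in which it first appears.

The queries through stage $k$ are independent of $v_{k+1},\ldots,v_K$. Since $|S|\le6K$, for one such query and one $i>k$,
\begin{align}
\PP[y_i\ge\alpha]\le e^{-N\alpha^2/(72K^2)}. \label{eq:future}
\end{align}

Let $O_k$ be the event that some query in stage $k$ opens key $k$. Condition on the seed, on $v_1,\ldots,v_{k-1}$, on the history before stage $k$, and on the sequences of all future answers at points queried before stage $k$. The key $v_k$ remains uniform. The queries of stage $k$ are now determined by the answers at \textit{new} points during its first $\tau-1$ rounds.

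Define a reference law $\PP_0$ by replacing the true signs at new points with independent fair signs. Under $\PP_0$, the queries are independent of $v_k$. By \eqref{eq:guess},
\[
\PP_0[O_k]\le\tau(41K)^Ke^{-N/8}.
\]

Realize $\PP_0$ with independent answer tapes $Z_1,\ldots,Z_\tau$, where $Z_a$ serves the $a$th new point. The coordinates $Z_{a,n}$ are independent, and the first $q$ rounds of each have law $\bar P^q$. Let $U_a$ be the sign vector that the idealized experiment would assign to the $a$th new point, or the all-ones vector if there is no such point. Then $U_a$ is a function of $v_k,Z_1,\ldots,Z_{a-1}$. This holds even when visits are interleaved, because only earlier tapes have been read when that point is chosen.

Let $q_a$ be the number of answers read from tape $a$ in the first $\tau-1$ rounds. The likelihood ratio of the idealized law to $\PP_0$, for $v_k$ and these answers, is
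\begin{align}
\mathcal L=\prod_{a\le\tau}\prod_{n\le N}\big(1+U_{a,n}\,m_{q_a}(Z_{a,n})\big).
\end{align}
Here $m_q$ reads the first $q$ rounds, and $m_0=I_0=0$. Although the $q_a$ are random, $\mathcal L^2$ is at most the sum of the same squared product over all deterministic $(q_a)$ with $\sum_aq_a\le\tau-1$. There are at most $4^\tau$ such vectors. For each one, integrate the tapes in the order $Z_\tau,\ldots,Z_1$ and use
\[
\E_{\bar P^q}[(1\pm m_q)^2]=1+I_q(\pi)\le e^{40q/\Lambda}.
\]
This gives $\E_0[\mathcal L^2]\le4^\tau e^{40N(\tau-1)/\Lambda}\le4^\tau e^{N/16}$. By the Cauchy--Schwarz inequality,
\begin{align}
\PP[O_k]\le\big(\E_0[\mathcal L^2]\,\PP_0[O_k]\big)^{1/2}\le2^\tau\sqrt{\tau(41K)^K}\,e^{-N/32}. \label{eq:open}
\end{align}

The keys fail to be good with probability at most $K^2e^{-N\alpha^2/(2K^2)}$. Add $TK$ times \eqref{eq:future} and $K$ times \eqref{eq:open}. Since $K,\tau\le T$, the total is at most $1/4$ when $N\ge CT^2\ln(2T)$. By \eqref{eq:safe}, with probability at least $3/4$ the keys are good, all assigned signs are the true signs of $\nabla f$, and every query has $\lVert\nabla f\rVert_1\ge\alpha/4$.

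\subsection{A Fixed Instance}

Partition $\R^N$ into half-open cubes of side $\varepsilon$. In the idealized experiment, the probability that two distinct queries share a cube tends to zero with $\varepsilon$, because there are only $T$ queries. Choose $\varepsilon$ so that this probability is at most $1/4$.

Now draw an independent profile from $\pi$ for every cube and coordinate, and use it throughout that cube. For good keys, this defines an instance with objective $f$ that satisfies Assumption~\ref{ass:3}. Its run can be coupled with the idealized run until a query is unsafe or two distinct queries share a cube. So, with probability at least $1/2$, the keys are good and all queries have $\lVert\nabla f\rVert_1\ge\alpha/4$. By averaging, some fixed good keys and fixed profiles achieve this probability.

Finally, take $\tilde f(\x)=\frac{\Delta}{2K}f(\x/b)$ with $b^2=C_2\Delta/(2K\mathsf L)$, and apply the argument to the rescaled queries. This function has initial gap at most $\Delta$ and $\LL=\mathsf L$. The bound on its gradient becomes $\frac\alpha4\sqrt{\Delta\mathsf L/(2KC_2)}$. The theorem follows from $1/K\ge\frac12\min\{1,\Lambda/(640T)\}$. \hfill$\square$

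\section{Proof of Theorem \ref{thm:values}}\label{app:values}

{\bf The cubic vote.} Partition the workers into $d$ groups $\mathcal G_i$, and let $\bar\theta_i$ be the average of $\theta$ on $\mathcal G_i$. In $k$ rounds, group $i$ casts $n_i=k|\mathcal G_i|$ votes. Let $Z_i$ be their sum divided by $\sqrt{n_i}$, so that $\mu_i=\E Z_i=\sqrt{n_i}\,\bar\theta_i\ge0$. The decoder $\sgn(\sum_iZ_i^3)$ is admissible.

Expand $Z_i^3$ into products of three votes. The expectation of each product is at least the product of the three means, so $\E Z_i^3\ge\mu_i^3$. All these expectations are nonnegative, and the terms whose first two votes coincide contribute $\mu_i$. Hence
\begin{align}
\E\sum_iZ_i^3\ \ge\ \nu:=\sum_i\max\{\mu_i,\mu_i^3\}\ \ge\ \sum_i\mu_i^2=k\sum_i|\mathcal G_i|\bar\theta_i^2.
\end{align}
By Hoeffding's inequality, $\xi_i=Z_i-\mu_i$ has moments up to order six bounded by absolute constants. Thus
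\[
\operatorname{Var}Z_i^3\le\E(3\mu_i^2\xi_i+3\mu_i\xi_i^2+\xi_i^3)^2\le C(1+\mu_i^4).
\]
The $Z_i$ are independent and $\sum_i\mu_i^4\le\nu^{4/3}$. Chebyshev's inequality gives
\begin{align}
\PP\Big[\sum_iZ_i^3\le0\Big]\le C\big(d\nu^{-2}+\nu^{-2/3}\big).
\end{align}
The margin is therefore at least $1/2$ once $\nu$ exceeds a large constant times $\sqrt d$.

On $\Theta_\kappa$, \eqref{eq:bhatt} gives $\lVert\theta\rVert_2\ge\kappa$. Singleton groups give $\nu\ge k\kappa^2$, and so $\Lambda(\Theta_\kappa)\le C\sqrt M/\kappa^2$.

On $\Theta_\kappa^{\sf ord}$, number the workers by rank and use the $d=\lceil\log_2(M+1)\rceil$ groups $\mathcal G_i=\{2^{i-1},\ldots,2^i-1\}\cap[M]$. Then $\sum_{m\in\mathcal G_{i+1}}\theta_m^2\le2|\mathcal G_i|\bar\theta_i^2$, and $\mathcal G_1$ is a singleton. Hence $\nu\ge k\kappa^2/3$, which gives the stated bound.

{\bf One informative worker.} On $\Theta_\kappa^{\sf one}$, use the admissible decoder $\sgn(\max_m\bar Y_m+\min_m\bar Y_m)$. It is correct when every $\bar Y_m$ differs from its mean by less than $\kappa/2$. This fails with probability at most $2Me^{-k\kappa^2/8}$. So $k=\lceil8\ln(8M)/\kappa^2\rceil$ gives margin at least $1/2$.

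{\bf Lower bounds.} An odd decoder has mean zero under $P_0^k$. For any $\pi$, the Cauchy--Schwarz inequality gives
\begin{align}
\big(\E_{P_\pi^k}[A]\big)^2\le\chi^2(P_\pi^k\,\Vert\,P_0^k)=\E\prod_m(1+\theta_m\theta_m')^k-1, \label{eq:chi}
\end{align}
where $\theta,\theta'\sim\pi$ are independent.

For uniform $\pi$ on $\Theta_\kappa^{\sf one}$, the right side is $((1+\kappa^2)^k-1)/M$. At $k=1$ this gives $\Lambda_1\ge M/\kappa^2$. If $k\kappa^2\le\frac12\ln M$, the right side is at most $k\kappa^2/\sqrt M$, so $\Lambda_k\ge\sqrt M/\kappa^2$. Otherwise $\Lambda_k\ge k>\ln M/(2\kappa^2)$. In both cases $\Lambda_k\ge\ln M/(2\kappa^2)$.

Finally, let $\kappa\le1/4$, $b=\lfloor\sqrt M\rfloor$, $t=b^{-1/2}$, and $a=4\kappa t\le1$. Form $b$ disjoint groups of $b$ workers. Let $\pi$ give reliability $a$ to one independently and uniformly chosen worker in each group, and zero to all others.

These profiles lie in $\Theta_\kappa$. Indeed, consider the odd rule $\sin(t\sum_mY_m)$, with the sum over the $b$ informative workers. Its margin is $\operatorname{Im}(\cos t+\mathrm ia\sin t)^b$. The modulus of this power is at least $(1-t^2/2)^b\ge1/2$. Its argument $b\arctan(a\tan t)$ lies between $\pi\kappa$ and $\tan1<\pi/2$. The margin is thus at least $\frac12\cdot\frac2\pi\cdot\pi\kappa=\kappa$, and the ML vote does at least as well.

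For $ka^2\le1$, the right side of \eqref{eq:chi} is
\[
\Big(1+\frac{(1+a^2)^k-1}b\Big)^b-1\le\exp\big(e^{ka^2}-1\big)-1\le5ka^2,
\]
by convexity and $e^{e-1}-1<5$. For $ka^2>1$, we have $\Lambda_k\ge k>1/a^2$. Hence $\Lambda(\Theta_\kappa)\ge1/(5a^2)=b/(80\kappa^2)$. \hfill$\square$

\end{document}
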